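# A Short Proof of Rényi Differential Privacy in Statistics-Based Synthetic Data Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic way to generate synthetic data is to sample from the normal distribution that has the mean vector and covariance matrix of a private dataset. Miura et al. showed that, when the covariance matrix is bounded below, this sampling alone satisfies Rényi differential privacy with an explicit bound. In this paper, we give a short proof of their theorem with the same assumptions and constants. After one affine change of coordinates, the distributions fitted to two neighboring datasets are both products of univariate normal distributions. The theorem then follows from a one-dimensional Gaussian integral and the convexity of $y^\alpha$. The proof also gives the exact divergence between the two fitted distributions.

## 1 Introduction

An organization that holds personal data can share synthetic records in place of the real ones. Such records are sampled from a model fitted to the data, so they may still reveal something about individuals. The usual remedy is to add noise to the model until it satisfies differential privacy [2], at some cost in accuracy.

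When only the samples are released, however, sampling is itself a source of protection. Miura et al. [10] quantified this protection for the multivariate normal model. Their main theorem gives an explicit Rényi differential privacy [9] guarantee for the addition or removal of one record.

Their proof starts from the matrix formula for the Rényi divergence of multivariate normal distributions [4]. This leaves three matrix problems. One must prove that the formula applies, which they do through a result on products of three positive-definite matrices. One must also bound a quadratic form in an inverse matrix, and bound a ratio of determinants.

In this paper, we prove the same theorem (Theorem 3.1) without meeting any of these problems. We standardize the data first and compute the divergence afterwards. One record moves the mean and stretches the covariance along the *same* direction, while all other directions are merely rescaled by a common factor. Taking that direction as a coordinate axis makes both distributions products (Lemma 4.2), and only a scalar inequality remains. The only facts we quote about Rényi divergence are data processing and additivity.

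## 2 Preliminaries

This section fixes the setting, which is that of [10].

### 2.1 Notations

A record is a vector in $[-1,1]^d$, and a dataset is a finite nonempty multiset of records. For any finite nonempty multiset $D$ in $\mathbb R^d$, let $\mathbb E_D$ denote the average over $y\in D$. The mean vector and covariance matrix of $D$ are
$$
\mu_D:=\mathbb E_D[y],\qquad \Sigma_D:=\mathbb E_D[yy^\top]-\mu_D\mu_D^\top .
$$
We write $\mathcal N_D:=\mathcal N(\mu_D,\Sigma_D)$ for the fitted normal distribution. The first standard basis vector is $e_1$, and $f_*P$ is the image of a distribution $P$ under a map $f$.

### 2.2 Differential Privacy

**Definition 2.1 (Neighboring datasets [5]).** Two datasets are **neighboring under the unbounded condition** if one of them consists of the other together with one more record.

**Definition 2.2 (Rényi differential privacy [9]).** Let $\alpha>1$, and let $P,Q$ have densities $p,q$ with respect to a measure $\nu$. Their **Rényi divergence** is
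$$
D_\alpha(P\|Q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,d\nu .
$$
A mechanism $\mathcal M$ is **$(\alpha,\varepsilon)$-RDP** if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\varepsilon$ for every ordered pair $(D,D')$ of neighboring datasets.

**Proposition 2.3 (Data processing and additivity [3]).**

1. For every measurable map $f$, we have $D_\alpha(f_*P\|f_*Q)\le D_\alpha(P\|Q)$. Hence equality holds if $f$ has a measurable inverse.
2. For product distributions, $D_\alpha\bigl(\bigotimes_{i=1}^dP_i\,\big\|\,\bigotimes_{i=1}^dQ_i\bigr)=\sum_{i=1}^dD_\alpha(P_i\|Q_i)$.

### 2.3 Synthetic Data Generation with Mean Vector and Covariance Matrix

Given a dataset $D$, the mechanism $\mathcal M_G$ draws one point from $\mathcal N_D$ and clips each coordinate to $[-1,1]$. The clipping map does not depend on $D$. By data processing, it is therefore enough to bound $D_\alpha(\mathcal N_D\|\mathcal N_{D'})$.

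## 3 Main Theorem

Fix $\sigma>0$ and put $\tau:=4d/\sigma$. The inputs range over the class $\mathcal D_\sigma$ of datasets $D$ for which every eigenvalue of $\Sigma_D$ is at least $\sigma$. As in [10], two neighboring datasets have sizes $n$ and $n+1$, and the divergence is bounded in both orders.

**Theorem 3.1 (Miura et al. [10, Theorem 3.1]).** *Suppose that*
$$
\tau>\frac n{n+1},\qquad 1<\alpha<\min\left\{n+1,\ \frac{n^2}{\tau(n+1)-n}\right\}. \tag{1}
$$
*Then $\mathcal M_G$ is $(\alpha,\max\{\varepsilon_{\alpha1},\varepsilon_{\alpha2}\})$-RDP under the unbounded condition, where*
$$
\begin{aligned}
\varepsilon_{\alpha1}={}&\frac\alpha2\cdot\frac{\tau}{(n+1)(n+1-\alpha)}+\frac{\alpha d}{2(\alpha-1)}\log\frac n{n+1}-\frac d{2(\alpha-1)}\log\Bigl(1-\frac\alpha{n+1}\Bigr)\\
&-\frac1{2(\alpha-1)}\log\min\left\{1,\ \frac{1+\alpha\frac{n\tau}{(n+1)(n+1-\alpha)}}{\bigl(1+\frac\tau{n+1}\bigr)^\alpha}\right\},\\[2mm]
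\varepsilon_{\alpha2}={}&\frac\alpha2\cdot\frac{\tau}{n(n+\alpha)-\alpha(n+1)\tau}+\frac{\alpha d}{2(\alpha-1)}\log\frac{n+1}n-\frac d{2(\alpha-1)}\log\Bigl(1+\frac\alpha n\Bigr)\\
&-\frac1{2(\alpha-1)}\log\min\left\{1,\ \frac{1-\frac{\alpha(n+1)\tau}{(n+\alpha)n}}{\bigl(1-\frac\tau n\bigr)^\alpha}\right\}.
\end{aligned}
$$

## 4 Proof of Theorem 3.1

We first compute a univariate divergence (Proposition 4.1), then split the fitted distributions into univariate factors (Lemma 4.2), and finally add up their contributions. Put
$$
\ell(y):=1-\alpha+\alpha y,\qquad g(y):=\frac1{2(\alpha-1)}\log\frac{y^\alpha}{\ell(y)} .
$$
The function $g$ is defined wherever $\ell(y)>0$, since this forces $y>0$. The following formula is classical (see [4]).

**Proposition 4.1.** *If $m\in\mathbb R$ and $\ell(w)>0$, then*
$$
D_\alpha\bigl(\mathcal N(0,1)\,\|\,\mathcal N(m,w)\bigr)=\frac{\alpha m^2}{2\ell(w)}+g(w).
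$$

*Proof.* Let $p,q$ be the two densities. Completing the square gives
$$
p(z)^\alpha q(z)^{1-\alpha}=\frac{w^{(\alpha-1)/2}}{\sqrt{2\pi}}\exp\left(-\frac{\ell(w)}{2w}\Bigl(z+\frac{(\alpha-1)m}{\ell(w)}\Bigr)^2+\frac{\alpha(\alpha-1)m^2}{2\ell(w)}\right).
$$
The integral over $z$ is $\sqrt{w^\alpha/\ell(w)}\,\exp\bigl(\frac{\alpha(\alpha-1)m^2}{2\ell(w)}\bigr)$. ∎

Let $(D,D')$ be an ordered neighboring pair in $\mathcal D_\sigma$, and let $x$ be the record in which they differ. Set $t:=\frac1{n+1}$ if $D'$ is the larger dataset, and $t:=-\frac1n$ if it is the smaller. In both cases, every function $f$ satisfies
$$
\mathbb E_{D'}[f]=(1-t)\,\mathbb E_D[f]+t f(x). \tag{2}
$$
Let $r:=\|\Sigma_D^{-1/2}(x-\mu_D)\|^2$. Since $x$ and $\mu_D$ lie in $[-1,1]^d$, we have $0\le r\le4d/\sigma=\tau$.

**Lemma 4.2 (Product form).** *There is an invertible affine map $A$ such that*
$$
A_*\mathcal N_D=\mathcal N(0,1)^{\otimes d},\qquad
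A_*\mathcal N_{D'}=\mathcal N\bigl(t\sqrt r,\,(1-t)(1+tr)\bigr)\otimes\mathcal N(0,1-t)^{\otimes(d-1)} .
$$

*Proof.* Take $A(y):=U\Sigma_D^{-1/2}(y-\mu_D)$, with $U$ orthogonal and chosen so that $A(x)=\sqrt r\,e_1$. Affine maps transform the mean and covariance of a dataset just as they transform those of a normal distribution. Thus $A_*\mathcal N_D=\mathcal N_{A(D)}$ and $A_*\mathcal N_{D'}=\mathcal N_{A(D')}$.

By construction, $A(D)$ has mean $0$ and second moment $I$. By (2), $A(D')$ has mean $t\sqrt r\,e_1$ and second moment $(1-t)I+tr\,e_1e_1^\top$. Its covariance is therefore the diagonal matrix $(1-t)(I+tr\,e_1e_1^\top)$. ∎

*Proof of Theorem 3.1.* Since $0\le r\le\tau$, the variance $w:=(1-t)(1+tr)$ lies between
$$
a:=1-t\qquad\text{and}\qquad b:=(1-t)(1+t\tau).
$$
We have $\ell(a)=1-\alpha t$ and $\ell(b)=1-\alpha t+\alpha t(1-t)\tau$. The smaller of these two values, which we call $\lambda$, satisfies
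$$
\frac\lambda{t^2}=\begin{cases}(n+1)(n+1-\alpha)&\text{if }t=\frac1{n+1},\\[1mm] n(n+\alpha)-\alpha(n+1)\tau&\text{if }t=-\frac1n.\end{cases} \tag{3}
$$
Both expressions are positive by (1), so $\ell\ge\lambda>0$ between $a$ and $b$. Lemma 4.2 and Propositions 2.3 and 4.1 now give the exact value
$$
D_\alpha(\mathcal N_D\|\mathcal N_{D'})=\frac{\alpha t^2r}{2\ell(w)}+g(w)+(d-1)\,g(a). \tag{4}
$$

Let $K:=\max\{a^\alpha/\ell(a),\,b^\alpha/\ell(b)\}$. The convex function $y^\alpha-K\ell(y)$ is nonpositive at $a$ and $b$, and hence at $w$. This says that $g(w)\le\max\{g(a),g(b)\}$. Using also $r\le\tau$ and $\ell(w)\ge\lambda$ in (4), we obtain
$$
\begin{aligned}
D_\alpha(\mathcal N_D\|\mathcal N_{D'})\le{}&\frac{\alpha t^2\tau}{2\lambda}+d\,g(a)+\max\{0,\,g(b)-g(a)\}\\
={}&\frac\alpha2\cdot\frac{\tau}{\lambda/t^2}+\frac{\alpha d}{2(\alpha-1)}\log(1-t)-\frac d{2(\alpha-1)}\log(1-\alpha t)\\
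&-\frac1{2(\alpha-1)}\log\min\left\{1,\ \frac{1+\alpha\tau\,\frac{t(1-t)}{1-\alpha t}}{(1+t\tau)^\alpha}\right\}.
\end{aligned}
$$
The fraction $\frac{t(1-t)}{1-\alpha t}$ equals $\frac n{(n+1)(n+1-\alpha)}$ for $t=\frac1{n+1}$, and $-\frac{n+1}{n(n+\alpha)}$ for $t=-\frac1n$. Together with (3), this identifies the bound term by term with $\varepsilon_{\alpha1}$ in the first case and with $\varepsilon_{\alpha2}$ in the second. Clipping does not increase the divergence, so the theorem follows. ∎

## 5 Numerical Evaluations

This section is not needed for the proof. It uses the identity (4) to measure the slack in Theorem 3.1. We take the parameters of the main example in [10], namely $d=6$, $\sigma=0.01$, $\alpha=4$ and $n=10^7$. For $n$ independent synthetic records, the bound reported there is $0.5764$ [10, Table 1].

Let $\mathbf 1$ be the all-ones vector and let $\rho:=0.00254$. The dataset $D$ contains $\rho n$ copies of $-\mathbf 1+2e_j$ for each standard basis vector $e_j$, and its remaining records equal $-\mathbf 1$. Then
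$$
\mu_D=(2\rho-1)\mathbf 1,\qquad \Sigma_D=4\bigl(\rho I-\rho^2\mathbf 1\mathbf 1^\top\bigr).
$$
The least eigenvalue of $\Sigma_D$ is $4\rho(1-6\rho)=0.0100051616$, with eigenvector $\mathbf 1$. Form $D'$ by adding the record $x=\mathbf 1$. By Lemma 4.2, $\Sigma_{D'}-(1-t)\Sigma_D$ is positive semi-definite, so both datasets belong to $\mathcal D_\sigma$. Moreover,
$$
r=\frac{24(1-\rho)^2}{4\rho(1-6\rho)}=2386.59\ldots,\qquad 2.385\cdot10^{-4}<w-1<2.4\cdot10^{-4}.
$$

For $\alpha=4$ we have $g(1)=0$ and $g'(y)=2(y-1)/(y\ell(y))$. Hence $g\ge0$ and $g(w)\ge(w-1)^2/(w\ell(w))$. By additivity and (4),
$$
D_4\bigl(\mathcal N_D^{\otimes n}\,\|\,\mathcal N_{D'}^{\otimes n}\bigr)\ge n\,g(w)>\frac{10^7\,(2.385\cdot10^{-4})^2}{1.0013}>0.568 .
$$
Thus, for the samples before clipping, the reported bound is within 2% of the best possible. We make no such claim for the clipped samples.

## 6 Related Work

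We compare our argument with the original one and then credit the techniques it uses.

### 6.1 The Original Proof

Theorem 3.1 is due to Miura et al. [10], and theirs is the only earlier proof that we know. Several of their ideas remain in ours. They treat addition and removal together by a signed parameter, and they observe that the covariance changes by a rescaling and a rank-one term. They also use the bound $r\le\tau$, and they estimate the mean and covariance contributions separately, the latter at an endpoint of an interval.

The difference is that we pass to a product before computing any divergence. The table shows what this does to each step of their proof.

| Step in [10] | In this paper |
|---|---|
| Quoted multivariate divergence formula (Proposition 4.1) | One univariate integral, computed directly |
| Products of positive-definite matrices (Lemmas 2.10 and 2.11, Proposition 2.12) | Not needed |
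| Update of a general mean and covariance (Lemma 4.2) | Needed only for mean $0$ and covariance $I$ |
| Positive-definiteness condition for the formula (Lemma 4.3) | The sign of the number in (3) |
| Bound on a quadratic form in an inverse matrix (Lemma 4.4) | $r/\ell(w)\le\tau/\lambda$ |
| Bound on a determinant ratio by differentiation and an eigenvector computation (Lemma 4.5) | Convexity of $y^\alpha$ |

### 6.2 Mechanisms with Gaussian Output

Whitening one normal distribution and rotating to diagonalize another is a classical device. Wei et al. [13] use it to compute the $(\varepsilon,\delta)$ privacy curve of an arbitrary Gaussian pair. They also describe the privacy of random projection, a subject begun by Blocki et al. [1], through leverage scores, which play the role of our $r$. Pierquin et al. [12] use the invariance of Rényi divergence under invertible linear maps in their study of synthetic data from linear regression.

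The closest analogue of (4) is due to Lev et al. [6]. For Gaussian sketches, they use the multivariate formula to express the Rényi divergence as a function of one quadratic form. Their bound for each output row is a value of the function $g$. Their distributions are centered, so neither the mean shift nor the rescaling by $1-t$ occurs. Maciazek [8] also starts from the multivariate formula, in order to analyze Gaussian process posterior sampling, where both the mean and the covariance depend on the data.

### 6.3 Privacy from the Randomness of Synthetic Data Generation

Lin et al. [7] study the protection that sampling gives to the outputs of generative adversarial networks. Neunhoeffer et al. [11] derive zero-concentrated differential privacy for synthesizers in simplified settings. Our proof does not depend on these results.

## 7 Conclusion

We gave a short proof of the Rényi differential privacy theorem of Miura et al., with its assumptions and constants unchanged. The proof writes the two fitted normal distributions as products and applies one convexity inequality. It also shows that, for given dataset sizes, dimension and order $\alpha$, their divergence depends on the data only through the Mahalanobis distance of the differing record. How much further protection comes from clipping is a question that this argument leaves open.
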